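# The limits of smoothness in indirect experiments with a continuous dose

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl's instrumental inequality disappears when subjects choose a continuous dose. The known proof uses highly discontinuous mechanisms, which leaves open whether regular mechanisms would make the model testable and informative again. We show that they do not, provided the instrument has compact range and the observed density is continuous and everywhere positive. Every such density is generated exactly by subjects with polynomial choice and response functions, of unrestricted degree. At the same time, the causal effect on a compact range of doses can be any continuous positive conditional density. For positive analytic densities on a box, jointly analytic equations with three latent factors suffice. Contrarians can then be excluded, under conditions on the data that are necessary up to strictness. Finally, when the instrument has connected range and all arms share a support made of finitely many channels, we find the constraints that continuity does impose. They form a finite system of instrumental inequalities, and they are sufficient whenever they hold strictly.

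## 1. Introduction

In an indirect experiment the investigator randomizes an encouragement and leaves the choice of treatment to the subject. For binary variables, Pearl [17] and Balke and Pearl [3] showed that such a study bounds the causal effect and can refute its own assumptions. One of the designs proposed in [17], however, has subjects choose their own dosage, and Appendix B of that paper suggests that a continuous treatment leaves no constraint on the data. Bonet [4] supported this conjecture in a special case, and Gunsilius [8] proved it. The proof follows a plan of Pearl's [18], in which the exact dose encodes the assignment and the response function decodes it.

No physiological mechanism resembles such a decoder. Three kinds of assumption have been considered for excluding it.

(1) *Regularity.* Pearl [18] asked whether mild restrictions on the mechanisms would bring back a test. Gunsilius [8, preprint, Section 4] answered that continuity does so in principle, since it excludes distributions that jump as the instrument varies. This does not tell us whether continuity, or even analyticity, constrains data that are themselves regular.

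(2) *Few latent factors.* A single factor acting monotonically on the response [6] or on the choice [12] can identify the effect. With more factors, point identification is known to fail [10,11].

(3) *No contrarians.* For a binary treatment, assuming that encouragement never lowers anyone's treatment strengthens the instrumental inequality considerably [3,16].

This paper asks what these qualitative assumptions buy. For positive densities and an instrument with compact range, regularity buys nothing: any such data can be reconciled with any positive, continuous interventional density. For analytic data on a box, this remains true when the equations are analytic, the response depends on just two latent factors, and, if the data permit, nobody is a contrarian. The agreement with the data is exact, so an infinite sample would not help. We then show that continuity has real content when the support of the data branches, and that this content is a form of the original discrete inequality.

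A *known numerical* limit on the mechanisms is a different kind of assumption, and it can yield informative bounds [9,14,15,22]. Our results show that, for the data considered here, such a limit cannot be replaced by the mere knowledge that the mechanisms are smooth.

## 2. Problem statement

Let the assignment $Z$ take values in a compact set $\mathcal Z\subset\mathbb R^m$, which may be finite. Let the dose $X$ and the response $Y$ be real. A *model* consists of a latent variable $U$, independent of $Z$, and two measurable functions with

$$X=g(Z,U),\qquad Y=h(X,U). \tag{1}$$

We call $g(\cdot,u)$ the choice function of subject $u$, and $h(\cdot,u)$ that subject's response curve. The model is *continuous* if these two functions are continuous for every $u$. It is *polynomial* if they are polynomials, whose degrees may depend on $u$.

The model *generates* $p$ if, for every $z\in\mathcal Z$, the pair $\big(g(z,U),h(g(z,U),U)\big)$ has density $p(x,y\mid z)$. It *has effect $q$ on $K$* if, for every dose $x\in K$, the variable $h(x,U)$ has density $q(y\mid x)$. Thus $p$ is what the indirect experiment reveals, and $q$ is what we would see if dose $x$ were imposed on everyone. The average causal effect of moving from $x_0$ to $x_1$ is

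$$\alpha=\int y\,[\,q(y\mid x_1)-q(y\mid x_0)\,]\,dy .$$

Our problem is to determine which pairs $(p,q)$ can come from one regular model.

The answer involves the shape of the support. A *channel* is a connected open set in the $(x,y)$-plane whose nonempty vertical sections are intervals. The whole plane, an open rectangle, and any open convex set are channels.

## 3. Summary of results

**Theorem 1.** *Let $\mathcal Z$ be compact, let $\Omega$ be a channel, and let $K$ be a compact interval in the projection of $\Omega$ on the dose axis. Let $p(x,y\mid z)$ be a conditional density on $\Omega$ that is positive and continuous on $\mathcal Z\times\Omega$. Let $q(y\mid x)$, $x\in K$, be a conditional density on the sections of $\Omega$ that is positive and continuous on $\Omega\cap(K\times\mathbb R)$. Then some polynomial model generates $p$ and has effect $q$ on $K$.*

The proof is in Appendix A. No relation between $p$ and $q$ is required. When $\Omega$ is the plane, taking $q$ normal shows that every continuous function on $K$ is a possible average dose–response curve. For finite samples, even positivity and continuity of the data can be dropped.

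**Corollary 1.** *Suppose a test based on finitely many independent observations has level $a$ for all polynomial models with $Z\in\mathcal Z$. Then its power is at most $a$ against every distribution in which $Z\in\mathcal Z$ and $(X,Y)$ has a conditional density given $Z$.*

The population in Theorem 1 has countably many strata, and its mechanisms may become steeper without limit from one stratum to the next. The next theorem removes this feature. A function on a closed domain is called smooth, or analytic, if it extends to such a function on a neighborhood. Write $F(x\mid z)$ for the observed distribution function of the dose, and $S^2$ for the unit sphere.

**Theorem 2.** *Let $\mathcal Z=[0,1]^m$. Let $p(x,y\mid z)$ and $q(y\mid x)$ be strictly positive smooth conditional densities, with $(x,y)\in[0,1]^2$, and let $\varepsilon>0$. Let $U=(W,V)$ be uniform on $S^2\times[0,1]$. There are functions $g$ and $h$, jointly smooth in all their arguments, such that the model*

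$$X=g(Z,W,V),\qquad Y=h(X,W)$$

*generates $p$ and has effect $q$ on $[0,1]$. They can be chosen to have all of the following properties.*

*(a) If $p$ and $q$ are analytic, so are $g$ and $h$.*

*(b) Everywhere, $\partial g/\partial v>0$ and $|g(z,w,v)-F^{-1}(v\mid z)|<\varepsilon$.*

*(c) We have $\partial g/\partial z_i>0$ for $0<v<1$, for each coordinate $z_i$ such that, for all $y$ and $z$,*

$$\frac{\partial F(x\mid z)}{\partial z_i}<0\quad(0<x<1),\qquad \frac{\partial p(0,y\mid z)}{\partial z_i}<0<\frac{\partial p(1,y\mid z)}{\partial z_i}. \tag{2}$$

The proof is in Appendix B. A trial with finitely many arms is covered by placing the arms at vertices of a cube and interpolating multilinearly.

Part (b) says that every subject's choice is within $\varepsilon$ of the rank-preserving choice assumed in [12]. An arbitrarily small departure from that assumption therefore leaves $q$ free.

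Part (c) excludes contrarians. Its conditions are necessary in their weak form whenever the response curves share a Lipschitz constant $L$, as they do here. The first condition is clear. For the others, let $z'$ exceed $z$ in coordinate $i$ only. A subject whose dose is at most $\delta$ under $z'$ also has dose at most $\delta$ under $z$, and the two responses differ by at most $L\delta$. Dividing the resulting inequality between probabilities by $\delta$ and letting $\delta\to0$ gives $p(0,y\mid z')\le p(0,y\mid z)$. The dose $1$ is symmetric. So the no-contrarian inequalities of [17, Eq. (13)] survive, but only at the two extreme doses.

The two factors in the response equation cannot be reduced to one. Suppose $W$ has a positive continuous density on a compact interval, $h$ is continuously differentiable, and $q$ is bounded. A zero of $\partial h/\partial w$ would make $q$ unbounded, so $h$ is monotone in $w$, in the same direction at all doses. If $Q(x,\tau)$ denotes the $\tau$-quantile of $q(\cdot\mid x)$, it follows that

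$$P\big(Y\le Q(X,\tau)\mid z\big)=\tau\quad\text{for all }z,\tau .$$

This is the restriction used in [6]. With one response factor it ties $q$ to $p$, and with two factors no tie remains.

The conclusion extends to the binary responses of [17].

**Corollary 2.** *Let $Y$ be binary. Suppose that the dose density $f(x\mid z)>0$ and the success rate $r(x,z)=P(Y=1\mid x,z)\in(0,1)$ are analytic on $[0,1]\times[0,1]^m$. For every analytic $\mu:[0,1]\to(0,1)$, the data are reproduced by a model with analytic $g$ and analytic $P(Y=1\mid x,u)$ in which $E[P(Y=1\mid x,U)]=\mu(x)$.*

To see this, let $\tau_s$ be the density on $[0,1]$ that is proportional to $e^{\theta y}$ and has mean $s$. It is positive and analytic in $(s,y)$. Apply Theorem 2 to $p=f\tau_r$ and $q=\tau_\mu$, and read $h(x,u)$ as the subject's probability of success. Hence, for two distinct doses, $\alpha$ can be any number in $(-1,1)$, however closely the dose tracks the assignment.

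## 4. Example 1: an apparent side effect of the assignment

Let the encouragement have two components, $z\in[-M,M]^2$, and suppose the data are

$$X=Z_1+\epsilon_1,\qquad Y=Z_2+\epsilon_2,$$

with independent standard normal errors. The second component has no influence on the distribution of the dose, yet it shifts the response one for one. It seems to act on the response directly.

By Theorem 1, these data are generated exactly by subjects who react to their dose alone, and whose choices and responses are polynomials. Their average response on any given bounded range of doses may be taken to be $x$, $-x$, or $0$.

The example also shows why $\mathcal Z$ must be bounded. The probability $P(|X|\le1,\ Y>z_2\mid z_1=0,z_2)$ is a positive constant. In a continuous model it is at most $P(\max_{|x|\le1}h(x,U)>z_2)$, which tends to zero as $z_2\to\infty$. Each finite $M$ admits a polynomial model, but no continuous model serves all $M$ at once.

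## 5. Example 2: the drug that passed every check

### 5.1. The trial

Subjects receive advice $z\in[-\frac12,\frac12]$ and choose a dose in $[0,1]$. The observed density is

$$p(x,y\mid z)=(1-z\cos\pi x)\left[1-\tfrac12(2y-1)\cos\pi x\right],\qquad 0\le y\le1. \tag{3}$$

Stronger advice raises both the dose and the response. Moreover, $Y$ is independent of $Z$ given $X$, just as it would be without confounding. The mean response at dose $x$ is $\frac12-\frac1{12}\cos\pi x$, so an analyst would report that the full dose improves on no dose by $\alpha=\frac16$.

### 5.2. A second population

Let $W$ be uniform on the sphere, and put

$$t=w_1\cos4\pi x+w_2\sin4\pi x,\qquad h(x,w)=\tfrac12(1+t).$$

A subject of type $w$ who receives advice $z$ takes the $V$-quantile of the density

$$k(x\mid z,w)=(1-z\cos\pi x)\left(1-\tfrac12t\cos\pi x\right)+\frac{8}{15\pi}\,(w_2-t\sin4\pi x). \tag{4}$$

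The first term is at least $\frac14$, and the second is smaller than $0.17$ in absolute value. Their integrals over $x$ are $1-4w_2/(15\pi)$ and $4w_2/(15\pi)$. Hence $k$ is a positive density.

At each dose, $t$ is uniform on $[-1,1]$ and $E[W_2\mid t]=t\sin4\pi x$. The second term of Eq. (4) therefore averages to zero among subjects with a given response, and the population generates Eq. (3) exactly.

Nobody is a contrarian. The derivative $\partial k/\partial z$ is negative for $x<\frac12$, positive for $x>\frac12$, and has integral zero, so each interior quantile increases with $z$.

Yet every imposed dose produces the same uniform distribution of responses. Indeed $h(1,w)=h(0,w)$ for all $w$, so the full dose helps nobody.

### 5.3. Why both accounts fit

Each response curve has two crests and two troughs, located differently for different subjects. At low doses, subjects tend to settle near their own troughs. At high doses, they tend to settle near their own crests. Advice does move people from troughs to crests, so the weighted average of slopes identified in [1] is positive. An imposed dose takes no account of where a subject's crests lie, and the benefit disappears.

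## 6. Can continuity be refuted?

Theorem 1 requires the support to be a single channel. Suppose instead that it forks. As the encouragement varies continuously, each subject moves along a single response curve, and so cannot visit two branches that lie over the same doses. This restores an exclusion of the kind behind the discrete inequality.

Call channels $\Omega_1,\dots,\Omega_n$ a *complete list* for their union $\Omega$ if two conditions hold:

(i) Each boundary $\partial\Omega_r$ has zero area.

(ii) Whenever the graph of a continuous function on a compact interval lies in $\overline\Omega$, it lies in some $\overline{\Omega}_r$.

For $T\subset\{1,\dots,n\}$, write $\Omega_T=\bigcup_{r\in T}\Omega_r$.

**Theorem 3.** *Let $\mathcal Z$ be compact and connected. Let $\Omega$ be connected and have a complete list of $n$ channels. Let $p$ be a conditional density on $\Omega$ that is positive and continuous on $\mathcal Z\times\Omega$.*

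*(a) If a continuous model generates $p$, then some probability vector $(\pi_1,\dots,\pi_n)$ satisfies*

$$\sum_{r\in T}\pi_r\le\min_z P(\Omega_T\mid z)\quad\text{for every }T. \tag{5}$$

*(b) If some probability vector satisfies Eq. (5) strictly for every nonempty proper $T$, then a polynomial model generates $p$.*

*(c) If some probability vector satisfies Eq. (5), then $p$ is a limit in total variation, uniformly in $z$, of densities on $\Omega$ generated by polynomial models.*

The proof is in Appendix C. Apart from cases of equality, then, continuous and polynomial mechanisms impose the same constraints. The inequalities are of the type introduced by Artstein [2], which also arise when restrictions on response types are postulated [13]. Here the types are created by the topology of the support, and the theorem shows that regularity adds nothing to them.

Suppose that no channel meets two of the sets $A_1,\dots,A_k\subset\Omega$. Applying Eq. (5) to the channels that miss $A_j$ bounds $P(A_j\mid z)$ by the total weight of the channels that meet $A_j$. Therefore

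$$\sum_j\max_z P(A_j\mid z)\le1. \tag{6}$$

For example, let $B_0=(0,1)$ and $B_1=(2,3)$ be the ranges of poor and good responses, and suppose that intermediate responses occur only at intermediate doses. Take the four channels

$$\Omega_{ij}=\big[(0,2)\times B_i\big]\cup\big[(1,2)\times(0,3)\big]\cup\big[(1,3)\times B_j\big].$$

They form a complete list, and they play the role of the four response types of a binary trial [3,19]. Applied to the two bands at doses below $1$, or at doses above $2$, Eq. (6) is Pearl's instrumental inequality. It holds here although the dose has a density and no threshold model of response was assumed.

The theorem also tells us which of these supports allow a refutation. If one listed channel is dense in $\Omega$, Theorem 1 applies and none is possible. Otherwise, provided $\mathcal Z$ has more than one point, we can choose distinct $z_1,\dots,z_n$ and a positive continuous density with $P(\Omega_r\mid z_r)<1/n$ for every $r$. This violates Eq. (5). By Corollary 1, a statistical test of this violation needs prior knowledge of the gaps in the support.

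## 7. Concluding remarks

The loss of the instrumental inequality at a continuous dose is not caused by discontinuous mechanisms. It occurs because subjects can sort themselves along their own response curves, and Section 5 shows that two oscillations can be enough. For the positive densities treated here, an informative analysis needs an assumption that limits this sorting. Examples are a numerical bound on slopes, a restriction on the shape of individual curves, or exact rank preservation. Smoothness of the population's average curve cannot serve, since that curve was prescribed freely.

We have not treated doses with atoms or supports that move with the assignment. We have also not decided whether the cases of equality in Eq. (5) are always generated exactly.

Several tools are borrowed. Rapid oscillation followed by a correction is the pattern of convex integration [7]. Averages of projections like the one in Appendix B appear in the study of Kac's walk [5]. The splitting in Appendix C is a form of matrix scaling [20].

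## Appendix A. Proof of Theorem 1 and Corollary 1

Call $(p,q)$ *admissible* if it satisfies the hypotheses of Theorem 1. Both densities are taken to be zero outside $\Omega$.

**Lemma.** *For every admissible $(p,q)$ there is a polynomial model that generates a continuous $p'$ and has a continuous effect $q'$ on $K$, with $p'\le\frac32p$ and $q'\le\frac32q$.*

**Proof.** *Step 1: truncation.* Take continuous functions with compact support in $\Omega$ that increase from $0$ to $1$. By Dini's theorem, one of them, $\chi$, satisfies $\iint\chi p\,dx\,dy\ge\frac9{10}$ for all $z$, and $\int\chi q\,dy\ge\frac9{10}$ for all $x\in K$. Normalize $\chi p$ and $\chi q$ to conditional densities $p_0$ and $q_0$. These are continuous, with $p_0\le\frac{10}9p$ and $q_0\le\frac{10}9q$.

Choose a compact interval $J$ in the projection of $\Omega$ whose interior contains $K$ and the projection of $\operatorname{supp}\chi$. There are continuous functions $a<b$ on $J$ such that

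$$B=\{(x,y):x\in J,\ a(x)\le y\le b(x)\}$$

lies in $\Omega$ and contains $\operatorname{supp}\chi$ in its interior. Indeed, constants serve near each dose, and they can be combined by a partition of unity because the sections of $\Omega$ are intervals.

Call $(y-a(x))/(b(x)-a(x))$ the *height* of a point of $B$. Extend $q_0$ to $x\in J$ by giving the height the distribution it has at the nearest point of $K$. Then $q_0$ is continuous on $J\times\mathbb R$.

*Step 2: a smoothing kernel.* Let a superscript $\delta$ denote a closed $\delta$-neighborhood. Fix $\delta>0$ with $B^{2\delta}\subset\Omega$ and $K^\delta\subset J$. Let $\kappa>0$ be a lower bound for $p$ on $\mathcal Z\times B^{2\delta}$ and for $q$ on $B^{2\delta}\cap(K\times\mathbb R)$. By uniform continuity, there is a smooth density $\phi$ on the plane, supported within $\delta$ of the origin, such that

$$|p_0*\phi-p_0|\le\kappa/6\ \text{ everywhere},\qquad |q_0*\phi-q_0|\le\kappa/6\ \text{ on }K\times\mathbb R. \tag{7}$$

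Both convolutions are in $(x,y)$.

*Step 3: an approximate model.* Fix $0<\varepsilon<1$. Choose points $(x_i,y_i)\in B$ with distinct doses, and a finite continuous partition of unity $\theta_i$ on $B$, with $\theta_i$ supported within $\varepsilon$ of $(x_i,y_i)$. Put $c_i(z)=\iint\theta_ip_0\,dx\,dy$. Let $g_\varepsilon(z,\cdot):[0,1]\to J$ be the quantile function of

$$(1-\varepsilon)\sum_ic_i(z)\,\delta_{x_i}+\varepsilon\,\mathrm{Unif}(J).$$

The distribution function of this law increases on $J$ at a rate of at least $\varepsilon/|J|$, and it is continuous in $z$ in the uniform norm. Hence $g_\varepsilon$ is jointly continuous.

Next take the quantile curves of $(1-\varepsilon)q_0(\cdot\mid x)+\varepsilon\,\mathrm{Unif}[a(x),b(x)]$. They are jointly continuous in the dose and the quantile level $v$. Choose continuous $\beta_i:J\to[0,1]$ with $\beta_i(x_i)=1$ and with disjoint supports of total length at most $\varepsilon$. On the support of $\beta_i$, replace the height $t$ of each curve by $(1-\beta_i)t+\beta_it_i$, where $t_i$ is the height of $(x_i,y_i)$. The resulting curves $h_\varepsilon(\cdot,v)$ lie in $B$, and each passes through all the points $(x_i,y_i)$.

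Let $V$ be uniform on $[0,1]$, and put $R_z=\big(g_\varepsilon(z,V),h_\varepsilon(g_\varepsilon(z,V),V)\big)$. Then $R_z=(x_i,y_i)$ with probability $(1-\varepsilon)c_i(z)$. Consequently, for every 1-Lipschitz function $\ell$ with $|\ell|\le1$,

$$\Big|E\,\ell(R_z)-\iint\ell\,p_0\Big|\le C\varepsilon,\qquad\Big|E\int_J\ell\big(x,h_\varepsilon(x,V)\big)dx-\iint\ell\,q_0\Big|\le C\varepsilon, \tag{8}$$

where $C$ depends only on $|J|$.

Extend $h_\varepsilon$ continuously to $J^1\times[0,1]$. By the Stone–Weierstrass theorem, we may replace $g_\varepsilon$ and $h_\varepsilon$ by polynomials so close to them that Eq. (8) holds with $C+1$ in place of $C$, and that $R_z$ and the curves over $J$ stay in $B^\delta$.

*Step 4: a random translation.* Let $(\xi,\eta)$ have density $\phi$, independently of $V$, and consider the polynomial model

$$X=g_\varepsilon(Z,V)+\xi,\qquad Y=h_\varepsilon(X-\xi,V)+\eta .$$

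Its observed density, and its effect on $K$, are

$$p'(x,y\mid z)=E\,\phi\big((x,y)-R_z\big),\qquad q'(y\mid x)=E\int_J\phi\big(x-s,\ y-h_\varepsilon(s,V)\big)\,ds .$$

Both are continuous and vanish outside $B^{2\delta}$. Since $\phi$ was fixed before $\varepsilon$, Eq. (8) shows that for small $\varepsilon$ they are uniformly within $\kappa/6$ of $p_0*\phi$ and $q_0*\phi$. By Eq. (7), on $B^{2\delta}$ we have

$$p'\le\tfrac{10}9p+\tfrac\kappa3\le\tfrac{13}9p,$$

and likewise for $q'$. ∎

To prove Theorem 1, start from $(p_1,q_1)=(p,q)$. Given an admissible $(p_n,q_n)$, obtain $(p_n',q_n')$ from the lemma and set

$$p_{n+1}=2p_n-p_n',\qquad q_{n+1}=2q_n-q_n' .$$

These are continuous conditional densities, bounded below by $p_n/2$ and $q_n/2$, so the new pair is admissible. By induction,

$$p=\sum_{j\le n}2^{-j}p_j'+2^{-n}p_{n+1}.$$

The last term has mass $2^{-n}$ for every $z$. The same holds for $q$, for every $x\in K$. Now let the latent variable include an integer that selects the $j$-th model with probability $2^{-j}$. The resulting model is polynomial, generates $p$, and has effect $q$ on $K$. ∎

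For Corollary 1, let $p$ be the conditional density of the alternative. Approximate it in $L^1(P_Z\otimes dx\,dy)$ by a nonnegative continuous function of compact support, and add a small multiple of a normal density in $(x,y)$. Normalizing for each $z$ at most doubles the $L^1$ error. By Theorem 1, the result is generated by a polynomial model. The alternative is thus a total variation limit of null distributions, and so is its product over any finite sample. Its rejection probability is therefore at most $a$. ∎

## Appendix B. Proof of Theorem 2

Let $\sigma$ be the uniform distribution on $S^2$. For each unit vector $e$, the variable $\langle W,e\rangle$ is uniform on $[-1,1]$. Let $\Pi_e$ be the operator that averages a function on $S^2$ over the rotations about the axis $e$. It is the conditional expectation given $\langle W,e\rangle$.

*Step 1: the response curves.* There are analytic curves $e_N:[0,1]\to S^2$ such that, for uniform $x$,

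$$\text{the law of }(x,e_N(x))\text{ converges weakly to }dx\otimes\sigma . \tag{9}$$

To construct them, take an equidistributed sequence on $S^2$, and form the step function that equals its $i$-th term on the $i$-th of $N$ equal subintervals. Alter this function on a set of measure $1/N$ to make it continuous. Approximate it within $1/(2N)$ by a polynomial curve, and normalize to unit length.

Let $Q(x,\cdot)$ be the quantile function of $q(\cdot\mid x)$, and define

$$h(x,w)=Q\Big(x,\frac{1+\langle w,e_N(x)\rangle}2\Big).$$

Then $h(x,W)$ has density $q(\cdot\mid x)$ for every $x$. For $t\in[-1,1]$, put

$$\rho(x,t,z)=\frac{p(x,y\mid z)}{q(y\mid x)}\quad\text{at }y=Q\Big(x,\frac{1+t}2\Big).$$

By the implicit function theorem, $h$ and $\rho$ are smooth, and they are analytic when $p$ and $q$ are. Also $\min\rho>0$, and $\frac12\int_{-1}^1\rho\,dt$ is the dose density $f(x\mid z)$.

We would like a subject of type $w$ to choose a dose with density $\rho(x,\langle w,e_N(x)\rangle,z)$. The total mass of this function is

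$$M_N(z,w)=\int_0^1\rho\big(x,\langle w,e_N(x)\rangle,z\big)\,dx .$$

Its average over $w$ is exactly $1$, but it need not equal $1$ for each $w$.

Each derivative of $\rho(x,\langle w,e\rangle,z)$ in $(z,w)$ is continuous on a compact set. By Eq. (9) and equicontinuity, therefore,

$$M_N\to1\ \text{ uniformly in }(z,w),\text{ together with every derivative.} \tag{10}$$

The same argument applies to integrals over $[0,x]$, which are equicontinuous in $x$. It gives

$$\int_0^x\rho\big(s,\langle w,e_N(s)\rangle,z\big)\,ds\to F(x\mid z) \tag{11}$$

uniformly in $(x,z,w)$, together with the first derivatives in $z$.

*Step 2: a spectral gap.* Put $T_N=\int_0^1\Pi_{e_N(x)}\,dx$. We use standard facts about spherical harmonics [21, Ch. IV]. The space $L^2(\sigma)$ is the orthogonal sum of the spaces $E_n$ of harmonics of degree $n$, which are irreducible and pairwise inequivalent under rotations. On $E_n$, the operator $\Pi_e$ is the orthogonal projection on the unit vector $\zeta_e=\sqrt{2n+1}\,L_n(\langle\cdot,e\rangle)$, where $L_n$ is the Legendre polynomial. Moreover, $\langle\zeta_e,\zeta_{e'}\rangle=L_n(\langle e,e'\rangle)$.

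Laplace's formula states that $L_n(t)=\frac1\pi\int_0^\pi(t+i\sqrt{1-t^2}\cos\theta)^n d\theta$. For $n\ge1$, the Cauchy–Schwarz inequality gives

$$L_n(t)^2\le\frac1\pi\int_0^\pi\big(t^2+(1-t^2)\cos^2\theta\big)^n d\theta\le\frac{1+t^2}2 .$$

Hence, for every $n\ge1$,

$$\|T_N|_{E_n}\|^2\le\operatorname{tr}\big(T_N^2|_{E_n}\big)=\iint L_n\big(\langle e_N(x),e_N(s)\rangle\big)^2dx\,ds\le\iint\frac{1+\langle e_N(x),e_N(s)\rangle^2}2\,dx\,ds .$$

The right side does not depend on $n$, and by Eq. (9) it tends to $\frac23$. For large $N$, then, $\|T_N|_{E_n}\|\le\frac9{10}$ for all $n\ge1$. Define $A_N$ to be $(I-T_N)^{-1}$ on functions of mean zero and $0$ on constants. It preserves each $E_n$ and has norm at most $10$.

*Step 3: regularity of the inverse.* Let $\mathcal H$ be one of the following Hilbert spaces:

- a Sobolev space $H^s(S^2)$, with $s\ge2$;
- the space of square-integrable holomorphic functions on $S_r=\{w\in\mathbb C^3:\sum w_j^2=1,\ |\operatorname{Im}w|<r\}$, with its surface measure.

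Real rotations act unitarily and continuously on $\mathcal H$, and $\mathcal H$ embeds continuously in $L^2(\sigma)$. In the second case the embedding is restriction to $S^2$, which is injective by the identity theorem. By the Peter–Weyl theorem, $\mathcal H$ is the orthogonal sum of the $E_n$. By Schur's lemma, its norm on each $E_n$ is a multiple of the $L^2$ norm. So $A_N$ has norm at most $10$ on $\mathcal H$ as well.

Define

$$\psi(z,\cdot)=A_N\big(1-M_N(z,\cdot)\big).$$

The map $z\mapsto M_N(z,\cdot)$ is smooth with values in every $H^s$. Hence $\psi$ is jointly smooth, by Sobolev embedding.

In the analytic case, $M_N$ has a bounded holomorphic extension to the product of a complex neighborhood of $\mathcal Z$ with some $S_r$. It is thus a holomorphic function of $z$ with values in the second kind of space. So is $\psi$, which is therefore jointly analytic.

Finally, $H^2(S^2)$ embeds in the continuous functions, so Eq. (10) gives

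$$\sup|\psi|+\sup|\nabla_z\psi|\to0\qquad(N\to\infty). \tag{12}$$

*Step 4: the choice functions.* Put

$$k(x\mid z,w)=\rho\big(x,\langle w,e_N(x)\rangle,z\big)+\psi(z,w)-\Pi_{e_N(x)}\psi(z,w). \tag{13}$$

A rotation depends analytically on its axis and angle, so $k$ is smooth, and it is analytic in case (a). By Eq. (12), it is positive for large $N$. Since $1-M_N$ has mean zero,

$$\int_0^1k\,dx=M_N+(I-T_N)\psi=1 .$$

Let $G(x\mid z,w)=\int_0^xk(s\mid z,w)\,ds$, and let $g(z,w,\cdot)$ be the inverse of $G(\cdot\mid z,w)$. The implicit function theorem gives the required regularity of $g$, and $\partial g/\partial v=1/k>0$.

For fixed $x$, the last two terms of Eq. (13) together have conditional mean zero given $\langle W,e_N(x)\rangle$, and $h(x,W)$ is a function of that variable. Hence, for every bounded measurable $\ell$,

$$\begin{aligned}E[\ell(X,Y)\mid z]&=\int_0^1E\big[\ell(x,h(x,W))\,k(x\mid z,W)\big]\,dx\\&=\int_0^1\!\!\int_0^1\ell(x,y)\,\frac{p(x,y\mid z)}{q(y\mid x)}\,q(y\mid x)\,dy\,dx .\end{aligned}$$

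The model therefore generates $p$. This proves the main assertion and (a).

*Step 5: parts (b) and (c).* By Eqs. (11) and (12), $G\to F$ uniformly, together with the first derivatives in $z$. Since $f$ is bounded away from zero, (b) holds for large $N$.

Now assume Eq. (2), and write $\partial_i$ for $\partial/\partial z_i$. By compactness there are $c>0$ and $0<\eta<\frac12$, independent of $N$, such that $\partial_i\rho\le-c$ for $x\le\eta$ and $\partial_i\rho\ge c$ for $x\ge1-\eta$. By Eq. (12), $\partial_ik$ has the same signs there for large $N$. Since

$$\partial_iG=\int_0^x\partial_ik\,ds=-\int_x^1\partial_ik\,ds,$$

we get $\partial_iG<0$ on $(0,\eta]$ and on $[1-\eta,1)$. On $[\eta,1-\eta]$, the same follows from the uniform convergence of $\partial_iG$ to $\partial_iF$. Thus $\partial_ig=-\partial_iG/k>0$ for $0<v<1$. ∎

## Appendix C. Proof of Theorem 3

*(a)* Fix a countable dense subset of $\mathcal Z$. For almost every $u$, the point $\big(g(z,u),h(g(z,u),u)\big)$ lies in $\Omega$ for all $z$ in this subset. By continuity, it lies in $\overline\Omega$ for all $z\in\mathcal Z$.

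Since $\mathcal Z$ is compact and connected, these points form the graph of $h(\cdot,u)$ over a compact interval. By (ii), the graph lies in some $\overline\Omega_r$. Let $r(u)$ be the least such index. It is measurable, because the inclusion can be checked on the countable subset.

Put $\pi_r=P(r(U)=r)$. Under every assignment, a subject with $r(u)\in T$ is observed in $\overline{\Omega}_T$. By (i), this set has the same probability as $\Omega_T$, and Eq. (5) follows.

*(b)* The case $n=1$ is Theorem 1, so let $n\ge2$. Strictness for the complement of $\{r\}$ gives $\pi_r>0$. Choose continuous functions $\phi_r\ge0$ on $\Omega$ with $\sum_r\phi_r=1$ and $\{\phi_r>0\}=\Omega_r$. On the hyperplane $\sum_r\lambda_r=0$, define the convex function

$$\Phi_z(\lambda)=\iint\log\Big(\sum_r\phi_re^{\lambda_r}\Big)\,p(x,y\mid z)\,dx\,dy-\sum_r\pi_r\lambda_r .$$

The logarithm is bounded by $\max_r|\lambda_r|$, and $z\mapsto p(\cdot\mid z)$ is continuous in $L^1$ by Scheffé's lemma. Hence $\Phi_z(\lambda)$ is jointly continuous in $(z,\lambda)$.

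For $\lambda\ne0$, put $T_s=\{r:\lambda_r>s\}$. Dominated convergence gives

$$\begin{aligned}\lim_{t\to\infty}\frac{\Phi_z(t\lambda)}t&=\iint\Big(\max_{r:\,\phi_r>0}\lambda_r\Big)p\,dx\,dy-\sum_r\pi_r\lambda_r\\&=\int_{-\infty}^\infty\Big[P(\Omega_{T_s}\mid z)-\sum_{r\in T_s}\pi_r\Big]ds>0 .\end{aligned}$$

Thus $\Phi_z$ attains its minimum.

Put $s_r=\phi_re^{\lambda_r}/\sum_j\phi_je^{\lambda_j}$. The second derivative of $\Phi_z$ in a direction $d$ is the $p$-average of the variance of $d_r$ under the weights $s_r$. It vanishes only if $d_r=d_j$ whenever $\Omega_r$ meets $\Omega_j$. Since $\Omega$ is connected, this forces $d$ to be constant, and hence zero. So the minimizer $\lambda(z)$ is unique.

The minimizer is also continuous in $z$. On a small sphere about $\lambda(z)$, the function $\Phi_z$ exceeds its value at the center. This persists for nearby $z$, and convexity then confines the new minimizer to the inside of the sphere.

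The partial derivatives of $\Phi_z$ sum to zero, so they all vanish at $\lambda(z)$. That is, $\iint s_r\,p\,dx\,dy=\pi_r$ for every $r$ and $z$. Therefore $p_r=s_rp/\pi_r$ is a conditional density on the channel $\Omega_r$, positive and continuous on $\mathcal Z\times\Omega_r$, and

$$p=\sum_r\pi_rp_r .$$

By Theorem 1, each $p_r$ is generated by a polynomial model. The weights $\pi_r$ do not depend on $z$, so the mixture of these models is a polynomial model that generates $p$.

*(c)* Let $p^\circ$ be a positive continuous density on $\Omega$ that does not depend on $z$, and put $\pi_r^\circ=\iint\phi_rp^\circ$. For nonempty proper $T$, connectedness of $\Omega$ gives

$$P^\circ(\Omega_T)-\sum_{r\in T}\pi_r^\circ=\iint_{\Omega_T}\sum_{r\notin T}\phi_r\,p^\circ>0 .$$

Hence, for $0<\varepsilon<1$, the density $(1-\varepsilon)p+\varepsilon p^\circ$ satisfies Eq. (5) strictly with the weights $(1-\varepsilon)\pi+\varepsilon\pi^\circ$. Apply (b) and let $\varepsilon\to0$. ∎
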